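# Tight Error Bounds for Tree-SVD over Randomly Shuffled Columns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tree-SVD cuts a matrix into column blocks and merges their truncated SVDs along a tree with $q$ levels. Its published Frobenius error guarantee is exponential in $q$. A standard argument shows that, in the worst column order, the squared error is $q$ times the optimum. However, Tree-SVD is free to choose the order, and shuffling the columns destroys the standard bad example.

We determine how much shuffling helps on worst-case matrices, with no assumption on spectral gaps or coherence. For every fixed branching factor, target rank $d$ and stored rank $r\ge d$, the worst-case expected squared error ratio is
$$\Theta\big(q/\log^{(d-1)}q\big)\qquad(q\to\infty),$$
where $\log^{(j)}$ is the $j$-fold iterated logarithm and $\log^{(0)}q=q$. Thus the ratio is constant at rank one, $\Theta(q/\log q)$ at rank two, and $\Theta(q/\log\log q)$ at rank three. We also show that, for $r=d$ and fixed depth, the ratio tends to exactly $q$ as the branching factor grows.

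## 1 INTRODUCTION

Given a proximity matrix $M$ with few rows and many columns, subset node embedding asks for its $d$ leading left singular directions. Tree-SVD [2] approximates them by factorizing blocks of columns and merging the results $k$ at a time, truncating after each merge. Its analysis follows that of the hierarchical SVD [10] and loses a factor $1+\sqrt2$ per level. Level-by-level accounting reduces the factor for the squared error to $q$, which is tight (Section 2.2).

The tight example needs a carefully placed set of columns. In subset embedding, the column order is only a numbering of the graph's nodes, so it can be randomized before the tree is built. Every subtree then sees a fair sample of the data. One might expect the dependence on the depth to disappear. We show that it does so at rank one and at no higher rank. Table 1 summarizes the bounds.

**Table 1: Worst-case ratio of (expected) squared error to the optimum.**

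| Column order | Regime | Ratio |
|---|---|---|
| Any [2, 10] | $r=d$ | $O((1+\sqrt2)^{2q})$ |
| Worst (baseline) | $r=d$ | $q$ |
| Shuffled | $k,r$ fixed, $d=1$ | $\Theta(1)$ |
| Shuffled | $k,d,r$ fixed, $d\ge2$ | $\Theta(q/\log^{(d-1)}q)$ |
| Shuffled | $q$ and $r=d$ fixed, $k\to\infty$ | tends to $q$ |

Our contributions are the following.

- For fixed $k$ and $r\ge d\ge2$, we construct matrices on which 99% of all column orders give ratio $\Omega(q/\log^{(d-1)}q)$.
- We prove a matching upper bound in expectation for every matrix, including a depth-independent guarantee at rank one.
- We prove that, for $r=d$, the benefit of shuffling vanishes in the limit of wide trees of fixed depth.

The lower bounds concern the truncation rule of Tree-SVD on general matrices, which is the setting of Theorem 3.1 in [2]. Our hard matrices are sparse and nonnegative, but we do not claim that they arise from personalized PageRank.

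## 2 PRELIMINARIES

### 2.1 Background

**Problem definition.** For a positive semidefinite (PSD) matrix $X$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let
$$\operatorname{tail}_j(X)=\sum_{i>j}\lambda_i=\min_{\Pi}\operatorname{tr}((I-\Pi)X),$$
where $\Pi$ ranges over orthogonal projections of rank at most $j$. The second expression shows that $\operatorname{tail}_j$ is monotone and superadditive.

Let $M=[M_1|\cdots|M_b]$ have $n$ columns in $b=k^{q-1}$ equal blocks, where $k\ge2$. Put $X_i=M_iM_i^\top$, $G=\sum_iX_i$ and $\mathrm{OPT}=\operatorname{tail}_d(G)$. The blocks are the leaves of a complete $k$-ary tree. The leaves form level $1$, and level $\ell$ has $N_\ell=k^{q-\ell}$ nodes.

*Definition 2.1 (Tree-SVD with stored rank $r$).* The input $H_v$ of a node $v$ is $X_i$ if $v$ is leaf $i$, and otherwise the sum of its children's summaries. Its *summary* $S_v$ is a best rank-$r$ approximation of $H_v$, with ties broken by a rule that depends only on $H_v$. The output $(U,\Sigma^2)$ consists of the $d$ leading eigenpairs of the root summary. The error is $\mathrm{err}=\|M-UU^\top M\|_F^2$.

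For $r=d$, this is the algorithm of [2] with exact SVDs, written in terms of Gram matrices.

*Definition 2.2 (Shuffled ratio).* $R_{k,d,r}(q)$ is the supremum of $\mathbb E[\mathrm{err}]/\mathrm{OPT}$ over all $M$ with $\mathrm{OPT}>0$, when the columns are permuted uniformly at random before the blocks are formed.

**Loss.** Let $D_v=H_v-S_v$. We call $\operatorname{tr}D_v$ the *loss* at $v$ and write $\mathcal L=\sum_v\operatorname{tr}D_v$. Let $G_v$ be the sum of the $X_i$ under $v$. Then $G_v-S_v$ is the sum of all $D_w$ in the subtree of $v$. In particular, the inputs on one level of that subtree sum to at most $G_v$, so
$$\sum_{w\text{ under }v,\ w\text{ on level }\ell}\operatorname{tr}D_w\le\operatorname{tail}_r(G_v).\tag{1}$$
Writing $G=S_{\rm root}+\sum_vD_v$ also gives
$$\mathrm{err}\le\operatorname{tail}_d(S_{\rm root})+\mathcal L\le\mathrm{OPT}+\mathcal L.\tag{2}$$

### 2.2 Main Competitors

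**Exponential bounds.** Iwen and Ong [10] bound the unsquared error ratio by $O((1+\sqrt2)^q)$. Tree-SVD [2] extends this to an approximate first level.

**Level-by-level bounds.** For $r=d$, (1) and (2) give $\mathrm{err}\le q\cdot\mathrm{OPT}$. We claim no novelty for this. Hackbusch [8] analyzes recursive truncation of block matrices, Himpe, Leibner and Rave [9] bound the error by the sum of the local losses, and Amsel et al. [1] charge each level to the optimum in a related problem.

The factor $q$ is tight for $q\ge2$. Use coordinates $e_0,\dots,e_d$ and a small $\eta>0$, and give the first leaf the matrix $\operatorname{diag}(1-\eta,1,\dots,1)$. For each $\ell\ge2$, give $(1-\eta)e_0e_0^\top$ to one leaf whose path joins that of the first leaf at level $\ell$. Set all other leaves to zero. Every copy of $e_0$ is discarded, so $\mathrm{err}=q(1-\eta)$, while $\mathrm{OPT}\le1$.

## 3 OUR RESULTS: SHUFFLED TREE-SVD

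**Theorem 3.1.** *Fix $k\ge2$ and $r\ge d\ge1$. As $q\to\infty$,*
$$R_{k,d,r}(q)=\Theta\big(q/\log^{(d-1)}q\big).$$

Implicit constants may depend on $k,d,r$, but not on the matrix or its size. The theorem combines Theorems 3.3 and 3.9 below with (2) and the trivial bound $R_{k,d,r}(q)\ge1$. Section 4 contains the proofs.

### 3.1 Lower Bounds

Our matrices have $r+1$ coordinates, which compete for $r$ places. Coordinate $0$ arrives in *waves*. A wave consists of rare, heavy columns, which are encountered by a constant fraction of the nodes only around one level. Each wave is discarded, but it also erodes coordinate $1$, which we refill with waves of its own.

Coordinate $2$ is eroded mainly where waves of coordinates $0$ and $1$ meet. If these waves are $g$ levels apart, coordinate $2$ survives $2^{\Omega(g)}$ of them. Its refills can therefore be spaced exponentially further apart, and so on. Coordinate $d$ is never refilled, and its lifetime is a tower of height $d-1$ in $g$.

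The following lemma supplies the schedule. For a set $T_j$ of levels, a *$j$-stretch* is one of the intervals obtained by cutting $\{1,\dots,q\}$ just before each element of $T_j$. Put $\alpha=2/3$ and $\beta_j(\ell)=\alpha^{\operatorname{dist}(\ell,T_j)}$, with $\beta_j=0$ if $T_j$ is empty.

**Lemma 3.2.** *Fix $d\ge2$ and put $T_j=\emptyset$ for $j\ge d$. For large $q$, there are disjoint sets $T_0,\dots,T_{d-1}\subseteq\{2,\dots,q\}$ such that:*

1. *$|T_0|=\Omega(q/\log^{(d-1)}q)$;*
2. *the sum of $\beta_0$ over any $1$-stretch is $O(1)$;*
3. *for $2\le j\le d$, the sum of $\min(\beta_0,\beta_{j-1})$ over a $j$-stretch is $o(1)$, uniformly over the stretches.*

**Theorem 3.3.** *Fix $k\ge2$ and $r\ge d\ge2$. For large $q$, there is a nonnegative matrix with $r+1$ rows, $8rq^2$ columns per block, at most one nonzero entry per column, and $\mathrm{OPT}>0$, such that at least 99% of the column orders give*
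$$\mathrm{err}\ge\Omega\big(q/\log^{(d-1)}q\big)\cdot\mathrm{OPT}.$$

On a wide tree, consecutive levels are already well separated and no refills are needed.

**Theorem 3.4.** *For fixed $q\ge2$ and $d\ge1$, we have $\lim_{k\to\infty}R_{k,d,d}(q)=q$.*

### 3.2 Matching Upper Bound

Fix $k$ and $r$. For $d\le r$, let $\rho_d(q)$ be the least constant such that $\mathbb E\mathcal L\le\rho_d(q)\operatorname{tail}_d(G)$ whenever arbitrary PSD matrices $X_1,\dots,X_b$ are placed on the leaves in uniformly random order. A column shuffle is a mixture of such experiments, so it suffices to bound $\rho_d$. We repeatedly use the following symmetry: given the unordered collection of subtrees rooted at a level, their order is uniform.

**Lemma 3.5.** *$\rho_1(q)$ is bounded by a constant depending only on $k$.*

By (1), there is no loss if $\operatorname{tail}_d(G)=0$, so we normalize $\operatorname{tail}_d(G)=1$. Let $P$ project onto $d$ leading eigenvectors of $G$, and let $Q=I-P$. We call $\nu(X)=\operatorname{tr}(QX)$ the *noise* of $X$. Then
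$$\operatorname{tail}_r(X)\le\nu(X),\qquad\sum_v\nu(D_v)\le1,\qquad\sum_{v\text{ on level }\ell}\nu(S_v)\le1.\tag{3}$$

The *capped loss* at a node $v$ on level $\ell$ is $\min(\operatorname{tr}D_v,\,q^4/N_\ell)$.

**Lemma 3.6.** *The expected total loss exceeds the expected total capped loss by $O(\log q)$.*

We next cut the tree into windows of height $L$. Let $K=k^L$. For $\ell=1,1+L,1+2L,\dots$ with $\ell+L\le q$, a *window* consists of a node on level $\ell+L$ and its descendants above level $\ell$. Its *inputs* are the $K$ summaries beneath it on level $\ell$. A window is *even* if its largest input noise is at most twice its smallest.

**Lemma 3.7.** *The expected total capped loss in uneven windows is $O(LK^2\log q)$.*

An even window either behaves like an instance of rank $d-1$ or pays for its loss by discarding noise.

**Lemma 3.8.** *Let $d\ge2$ and $K\ge d+r+1$. Condition on the unordered inputs of an even window $\mathcal W$, and let $\Gamma$ be their sum. The expected loss in $\mathcal W$ is at most*
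$$O\big(\rho_{d-1}(L+1)\big)\,\nu(\Gamma)+O\big(LK^{d+r+2}\big)\,\mathbb E\sum_{v\in\mathcal W}\nu(D_v).$$

Noise can be discarded only once, so we can afford $L=\Theta(\log q)$. Each unit of rank then adds one iteration of the logarithm.

**Theorem 3.9.** *For fixed $k\ge2$ and $r\ge d\ge1$, we have $\rho_d(q)=O(q/\log^{(d-1)}q)$ as $q\to\infty$.*

**Remark.** Theorem 3.1 also holds for the error measure $\min_W\|B-MW\|_F^2$ of [2, 10], where $B=[U\Sigma\,|\,0]$ and $W$ is orthogonal. This measure is at least $\mathrm{err}$. It equals $\operatorname{tr}G+\|B\|_F^2-2\operatorname{tr}(B^\top GB)^{1/2}$. Since $G\succeq BB^\top$, it is at most $\operatorname{tr}G-\|B\|_F^2\le\mathrm{OPT}+\mathcal L$.

The upper bound also tolerates a $(1+\epsilon)$-approximate first level that treats all block positions alike. Such a level replaces $M$ by a matrix $M'$ with exchangeable blocks and $\|M-M'\|_F\le(1+\epsilon)\sqrt{\mathrm{OPT}}$. Applying the bound to $M'$ and using the triangle inequality costs a factor $O((1+\epsilon)^2)$.

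## 4 THEORETICAL ANALYSIS

**Proof of Lemma 3.2.** Define $g_{i+1}=\lceil\alpha^{-g_i/8}\rceil$, and let $g_1$ be the least positive integer for which $g_d\ge q$. Then $g_1=O(\log^{(d-1)}q)$, and every $g_i$ tends to infinity with $q$. With $\square$ denoting a blank, define the words
$$W_1=0\,\square^{g_1}\,1\,\square^{g_1},\qquad W_i=W_{i-1}^{\,g_i}\,\square^{g_i}\,i\,\square^{g_i}\quad(2\le i<d).$$
Write the first $q-1$ symbols of $W_{d-1}^{\,g_d}$ on levels $2,\dots,q$. Let $T_j$ be the set of levels carrying the letter $j$.

Zeros have density at least $1/(4g_1)$ in every nonempty prefix of $W_1$. Repetition preserves such a bound, and each padding at most halves it. This proves part 1.

If an interval contains $p$ points of $T_i$, then the sums of $\beta_i$ and $\beta_i^{1/2}$ over it are $O(p+1)$. A $1$-stretch contains at most one zero, which proves part 2.

For $2\le j\le d$, a $j$-stretch contains at most $g_j$ letters $j-1$. The sets $T_0$ and $T_{j-1}$ are more than $g_{j-1}$ apart, so $\min(\beta_0,\beta_{j-1})\le\alpha^{g_{j-1}/4}\beta_{j-1}^{1/2}$. The sum in part 3 is therefore $O(g_j\alpha^{g_{j-1}/4})=O(\alpha^{g_{j-1}/8})=o(1)$. ∎

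**Proof of Theorem 3.3.** Fix a transcendental number $\theta\ge8k$. Let $\eta>0$ be a sufficiently small constant, and then take $q$ large. Until Step 5, implicit constants do not depend on $\eta$. A node on level $\ell$ has $n_\ell=8rq^2k^{\ell-1}$ columns beneath it.

Draw the $n=n_q$ columns independently in $\mathbb R^{r+1}$, with basis $e_0,\dots,e_r$. A column is:

- the *base column* $\sqrt{2r\theta^j}\,e_j$ with probability $1/(2r)$, for each $1\le j\le r$;
- the *$\tau$-atom* $\sqrt{\theta^jn_\tau}\,e_j$ with probability $\eta_\tau/n_\tau$, for each $j$ and $\tau\in T_j$;
- zero otherwise.

We set $\eta_\tau=\eta^2$ for $\tau\in T_0$. The other $\eta_\tau\in[0,\eta]$ are chosen below.

All Gram matrices are diagonal, and their $j$-th entries are integer multiples of $\theta^j$. Positive entries never tie, so each truncation sets the smallest of the $r+1$ entries to zero.

At level $\ell$, we measure coordinate $j$ in *units* of $\theta^jn_\ell$. A $\tau$-atom is *mature* on levels $\ell\ge\tau$, and base columns are always mature. Let $\hat y_j$ and $y_j$ be the contributions of mature columns to coordinate $j$ of $H_v$ and $S_v$, in units. For a node on level $\ell$, define:

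- $\hat\mu_j(\ell),\mu_j(\ell)$ as the means and $\hat V_j(\ell),V_j(\ell)$ as the variances of $\hat y_j,y_j$;
- $p_j(\ell)$ as the probability that coordinate $j$ of $S_v$ is zero;
- $h_j(\ell)$ as the probability that coordinate $j$ of $H_v$ exceeds $4$ units.

On level $1$, we have $\hat y_0=0$, and $\hat\mu_j=1$ and $\hat V_j\le q^{-2}/4$ for $j\ge1$. On level $\ell\ge2$,
$$\hat y_j=\bar y_j+z_j,$$
where $\bar y_j$ is the average of $y_j$ over the $k$ independent children. The term $z_j$ is zero unless $\ell\in T_j$. In that case it counts the $\ell$-atoms that reach the node, so $\mathbb Ez_j\le\eta_\ell$ and $\mathbb Ez_j^2\le2\eta_\ell$.

The means are polynomials in the parameters $\eta_\tau$. By Brouwer's fixed point theorem, we can choose the parameters so that
$$\eta_\tau=\eta\min\{1,(2-\mu_j(\tau-1))_+\}\qquad(j\ge1,\ \tau\in T_j).\tag{4}$$
This choice ensures $\mu_j\le\hat\mu_j\le2$ on every level for $j\ge1$. We prove by induction on $\ell$ that
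$$\mu_j(\ell)\ge3/4,\qquad V_j(\ell)\le40\eta,\qquad p_j(\ell)\le\eta\qquad(1\le j\le r).\tag{5}$$
Assume (5) on all levels below $\ell$. In Steps 1–4, $t$ denotes a level at most $\ell$.

*Step 1: coordinate $0$ dies out.* Below level $\ell$, the event $y_0\ne0$ requires another coordinate to vanish, so its probability is at most $r\eta\le1/20$. By Cauchy–Schwarz, $(\mathbb Ey_0)^2\le\mathbb Ey_0^2/20$. Averaging over the children therefore multiplies the second moment by at most $0.55$.

Using $(a+b)^2\le1.2a^2+6b^2$, we obtain
$$\mathbb E\hat y_0^2(t)\le\alpha\,\mathbb E\hat y_0^2(t-1)+12\eta^2\mathbf 1\{t\in T_0\}\qquad(t\ge2).$$
Hence $\mathbb E\hat y_0^2(t)\le36\eta^2\beta_0(t)$. An immature atom of coordinate $0$ lies beneath the node with probability at most $2\eta^2\beta_0(t)$. By Markov's inequality and Cauchy–Schwarz,
$$h_0(t)\le5\eta^2\beta_0(t),\qquad\mu_0(t)\le6\eta.\tag{6}$$

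*Step 2: the other coordinates concentrate.* Fix $j\ge1$ and put $u_j=\min_{i<j}h_i$. If coordinate $j$ is discarded while $\hat y_j>1/(2k)$, then every coordinate $i<j$ exceeds $4$ units. If $\hat y_j\le1/(2k)$ at an internal node, then all its children have $y_j\le1/2$.

Let $\chi(t)$ indicate that $t$ starts a $j$-stretch, and put $V_j(0)=0$. Chebyshev's inequality and the decomposition of $\hat y_j$ give
$$\begin{aligned}p_j(t)&\le\big(16V_j(t-1)\big)^2+u_j(t)+\eta^2\chi(t),\\ \hat V_j(t)&\le0.6\,V_j(t-1)+12\eta\,\chi(t).\end{aligned}\tag{7}$$
The term $\eta^2\chi(t)$ covers level $1$.

We also have $V_j\le\mathbb E(y_j-\hat\mu_j)^2\le\hat V_j+4p_j$. For small $\eta$, it follows that
$$V_j(t)\le\alpha V_j(t-1)+13\eta\,\chi(t)+4u_j(t).\tag{8}$$
Since $u_j\le5\eta^2$, this proves the last two parts of (5). It also shows that $\hat V_j(t)\le1$.

*Step 3: little is lost during a stretch.* Let $i\ge1$, and let $\tau$ start the $i$-stretch containing $t$. On level $t$, the variable $\hat y_i$ is at most the average of its $k^{t-\tau}$ independent counterparts on level $\tau$. By Chebyshev's inequality, it exceeds $4$ with probability at most $\hat V_i(\tau)k^{\tau-t}/4$. Immature atoms of coordinate $i$ occur with probability at most $2\eta\beta_i(t)$. Thus
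$$h_i(t)\le\beta_i(t)+q^{-2},$$
where $q^{-2}$ covers the case $\tau=1$.

Now sum over the levels $t\le\ell$ of any one $j$-stretch. Lemma 3.2 and (6) give $\sum u_j=O(\eta^2)$ for large $q$. For $j>d$, this follows from $u_j\le u_d$. By (8), $\sum V_j=O(\eta)$. By (7) and $V_j\le40\eta$, we then have $\sum\hat V_j=O(\eta)$ and $\sum p_j=O(\eta^2)$.

The pointwise bound $\hat y_j\le2+\eta^{-1/2}+\eta^{1/2}(\hat y_j-\hat\mu_j)^2$ now gives
$$\sum(\hat\mu_j-\mu_j)\le(2+\eta^{-1/2})\sum p_j+\eta^{1/2}\sum\hat V_j=O(\eta^{3/2})\le\eta/2.\tag{9}$$

*Step 4: the refills arrive.* Let $j\ge1$ and $\tau\in T_j$ with $\tau\le\ell$. Condition on a given column being a $\tau$-atom. It can be discarded below level $\tau$ only if coordinate $0$ has unnormalized weight at least $n_\tau$ at one of its ancestors there.

That weight comes from the other columns of its leaf and from the summaries of siblings along its path. The conditioning does not affect these. With probability at least $1-\eta^2$, they contain no atom of coordinate $0$ that matures after level $\tau$. By (6), the remaining weight that they contribute to coordinate $0$ has expectation at most
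$$\sum_{t<\tau}kn_t\big(6\eta+\eta^2(\tau-t)\big)=O(\eta n_\tau).$$
So the atom reaches level $\tau$ with probability $1-O(\eta)\ge1/2$. This gives $\hat\mu_j(\tau)\ge\mu_j(\tau-1)+\eta_\tau/2$.

The first stretch starts with $\hat\mu_j=1$. If a stretch starts with $\hat\mu_j\ge1$, then $\mu_j\ge1-\eta/2$ throughout it by (9). If it ends with $\mu_j\le1$, then (4) gives $\eta_\tau=\eta$ for the next stretch. In either case the next stretch starts with $\hat\mu_j\ge1$. This completes the proof of (5).

*Step 5: the error.* With probability at least $1-r\eta$, the root keeps coordinates $1,\dots,r$. Then $\mathrm{err}\ge G_{00}$. The variable $G_{00}/n$ has mean $\eta^2|T_0|\to\infty$ and variance at most its mean. Hence $\mathrm{err}\ge\eta^2|T_0|n/2$ with probability at least $0.99$. On this event, $\mathrm{OPT}>0$ by (1) and (2).

Coordinates $d,\dots,r$ contain only base columns, so $\mathrm{OPT}\le2r\theta^rn$ always. Finally, the law of $M$ is invariant under column permutations. By averaging, some fixed realization satisfies the error bound for at least 99% of its orders. ∎

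**Proof of Theorem 3.4.** Section 2.2 gives $R_{k,d,d}(q)\le q$. For the converse, fix $\eta\in(0,1)$ and rationally independent numbers $\theta_0<\dots<\theta_d$ in $[1-\eta,1]$. Let $w=\lfloor\sqrt k\rfloor$ and $n_\ell=k^\ell$.

Draw $n=n_q$ columns independently. For each $1\le j\le d$, take $\sqrt{2d\theta_j}\,e_j$ with probability $1/(2d)$. For each $1\le\tau\le q$, take the $\tau$-atom $\sqrt{\theta_0n_\tau/w}\,e_0$ with probability $w/n_\tau$. Otherwise take zero. Define $\hat y_j$ and $y_j$ as above, in units of $\theta_jn_\ell$.

We claim that on each level, as $k\to\infty$, we have $y_0\to0$ and $y_j\to1$ for $j\ge1$, both in $L^1$. By induction on the level, or by the law of large numbers on level $1$, we have $\hat y_j\to1$ in $L^1$ for $j\ge1$. The number of $\ell$-atoms beneath a node on level $\ell$, divided by $w$, tends to $1$ in $L^1$. So $\hat y_0$ is bounded above by a variable that tends to $1$ in $L^1$.

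Immature atoms occur with probability $O(w/k)$. Since $\theta_0<\theta_1$, coordinate $0$ is the smallest with probability $1-o(1)$. This proves the claim.

With probability $1-o(1)$, we therefore have $\mathrm{err}=G_{00}=(q\theta_0+o(1))n$ and $0<\mathrm{OPT}\le(1+o(1))n$. Averaging yields a fixed matrix as before. Now let $\eta\to0$. ∎

**Proof of Lemma 3.5.** Here $P=ee^\top$ for a unit vector $e$. Put $a(X)=e^\top Xe$. For a constant $\gamma\in(0,1/2]$ chosen below, define
$$\sigma(X)=\min_{\|y\|=1,\ \langle y,e\rangle^2\ge\gamma}\frac{y^\top Xy}{\langle y,e\rangle^4},\qquad m(X)=\min_{\operatorname{rank}\Pi\le r,\ \|(I-\Pi)e\|^2\le\gamma}\operatorname{tr}((I-\Pi)X),$$
where $\Pi$ is an orthogonal projection. Both functions are superadditive, and
$$a-\nu/\gamma\le\sigma\le a,\qquad\operatorname{tail}_r\le m\le\nu.$$
Only the first inequality needs an argument. With $c=|\langle y,e\rangle|$, the triangle inequality and Cauchy–Schwarz give
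$$c\sqrt a\le\sqrt{y^\top Xy}+\sqrt{1-c^2}\sqrt\nu\le\sqrt{y^\top Xy/c^2+\nu}.$$

If $X$ has rank at most $r$, then $\sigma(X)m(X)=0$. To see this, let $\Pi$ project onto its range. Either $\Pi$ is admissible for $m$, or the normalization of $(I-\Pi)e$ is admissible for $\sigma$.

Write $\sigma_v=\sigma(S_v)$ and $m_v=m(S_v)$. A superscript $+$ denotes the sum over a node's children, and sums over $v$ in this proof run over internal nodes. Put $A=1+\gamma\,\mathbb E\mathcal L$.

*Step 1: accounting.* Using the minimizer for $S_v$, we get $0\le m(H_v)-m_v\le2\nu(D_v)+2\gamma\operatorname{tr}D_v$. Also $m(H_v)\ge m_v^+$. Telescoping over the tree and using (3) gives
$$\mathbb E\sum_v\big(m(H_v)-m_v^+\big)\le3A,\qquad\mathbb E\sum_v|m_v-m_v^+|\le5A.\tag{10}$$

Let $\Delta_v=(\sigma_v^+-\sigma_v)_+$ and $\Delta=\sum_v\Delta_v$. Then
$$\sum_va(D_v)=\sum_{\text{leaves }i}a(S_i)-a(S_{\rm root})\le1/\gamma+\Delta.$$
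The loss at the leaves and the total discarded noise are each at most $1$. Hence
$$\mathcal L\le2+1/\gamma+\Delta.\tag{11}$$

We now bound $\Delta_v$. If $\operatorname{tr}D_v\le2\nu(D_v)$, then $\Delta_v\le\sigma(H_v)-\sigma_v\le2\nu(D_v)/\gamma^2$. Otherwise, some discarded unit eigenvector $y$ has $\langle y,e\rangle^2>1/2$, and
$$\sigma_v^+\le\sigma(H_v)\le4\operatorname{tr}D_v\le4m(H_v).$$
In this second case there are two possibilities.

- If $m_v^+<m(H_v)/2$, then $\Delta_v\le8(m(H_v)-m_v^+)$.
- Otherwise, some child $i$ has $m_i>0$ and $m_i\ge2\kappa\sigma_v^+$, where $\kappa=1/(16k)$. This child has $\sigma_i=0$. So $\Delta_v$ is at most the sum of $\sigma_j\mathbf 1\{m_i\ge2\kappa\sigma_j\}$ over its siblings $j$.

Two given nodes on level $\ell$ are siblings with probability at most $k/N_\ell$. Therefore
$$\mathbb E\Delta\le\frac2{\gamma^2}+24A+k\sum_{\ell<q}\mathbb E\Lambda_\ell,\qquad\Lambda_\ell=\frac1{N_\ell}\sum_{i,j}\sigma_j\mathbf 1\{m_i\ge2\kappa\sigma_j\},\tag{12}$$
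where $i$ and $j$ range over level $\ell$.

*Step 2: a potential on pairs.* For nonnegative arrays $x,y$ on a level with $N$ nodes, let
$$\Phi(x,y)=\frac1N\sum_{i,j}\min(x_i,y_j).$$
This potential lies in $[0,\sum_ix_i]$ and is $1$-Lipschitz in each array in the $\ell_1$ norm.

For parents $v,v'$, we have $k\min(x_v^+,y_{v'}^+)\ge\sum_j\min(x_v^+,ky_j)$, where $j$ runs over the children of $v'$. With $i$ running over the children of $v$, we also have
$$\min(x_v^+,ky_j)-\sum_i\min(x_i,y_j)=\min\Big(\sum_i(x_i-y_j)_+,\ \sum_i(y_j-x_i)_+\Big).$$
The first two children of each of the $N/k$ parents form a uniform pair. Averaging over the grouping gives
$$\mathbb E\,\Phi(x^+,y^+)-\Phi(x,y)\ge\frac1{kN^2}\sum_{i,i',j}\min\big((x_i-y_j)_+,\,(y_j-x_{i'})_+\big).\tag{13}$$

Let $\delta=1/(8k^3)$. Let $\theta_\ell$ be the $\lceil\delta N_\ell\rceil$-th largest value of $m_i$ on level $\ell$. Let $Z_\ell$ count the nodes on that level with $\sigma_i>0$. All these nodes have $m_i=0$.

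*Step 3: apply (13) to $(m,m/2)$.* The triples with $m_i\ge m_j\ge\theta_\ell$ and $\sigma_{i'}>0$ contribute at least $\delta^2\theta_\ell Z_\ell/(4k)$. Replacing $m^+$ by $m$ on the next level changes $\Phi$ by at most $1.5\sum|m_v-m_v^+|$ over that level. Telescoping and (10) give
$$\sum_{\ell<q}\mathbb E[\theta_\ell Z_\ell]\le36k\delta^{-2}A.\tag{14}$$

*Step 4: apply (13) to $(m,\kappa\sigma)$.* Use the triples with $m_i\ge2\kappa\sigma_j\ge4\theta_\ell$ and $m_{i'}\le\theta_\ell$. There are at least $N_\ell/2$ choices of $i'$, and each triple has value at least $\kappa\sigma_j/2$. So the gain is at least $(\kappa\Lambda_\ell-2\theta_\ell Z_\ell)/(4k)$.

Next, replace $\sigma^+$ by $\sigma$ on level $\ell+1$. At most a fraction $k\delta$ of the parents have $m_v^+>k\theta_\ell$, and at most $Z_\ell$ parents have $\Delta_v>0$. This replacement therefore lowers $\Phi$ by at most $k\delta\kappa\sum\Delta_v+k\theta_\ell Z_\ell$, where the sum is over that level. Finally, replace $m^+$ by $m$ and telescope:
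$$\frac\kappa{4k}\sum_{\ell<q}\mathbb E\Lambda_\ell\le1+5A+(k+1)\sum_{\ell<q}\mathbb E[\theta_\ell Z_\ell]+k\delta\kappa\,\mathbb E\Delta.$$

Insert this and (14) into (12). Since $4k^3\delta=1/2$, we get $\mathbb E\Delta\le4/\gamma^2+C_kA$, where $C_k\ge1$ depends only on $k$. By (11),
$$\mathbb E\mathcal L\le2+1/\gamma+4/\gamma^2+C_k(1+\gamma\,\mathbb E\mathcal L).$$
Choosing $\gamma=1/(2C_k)$ completes the proof. ∎

**Proof of Lemma 3.6.** Call leaf $i$ a *spike for level $\ell$* if $\nu(X_i)\ge q^3/N_\ell$.

Let $\xi$ be the total noise of the non-spikes beneath a given node on level $\ell$. One given leaf lies there with probability $1/N_\ell$, and two do with probability at most $1/N_\ell^2$. So $\mathbb E\xi^2\le(q^3+1)/N_\ell^2$. If the node has no spike beneath it, its loss is at most $\xi$ and exceeds the cap by at most $\xi^2N_\ell/q^4$. Summed over all nodes, this has expectation at most $2$.

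Now fix a leaf $i$ that is a spike exactly for levels $1,\dots,t$. It suffices to bound the expected loss on its path, up to level $t$, by $O(\log q)\,\nu(X_i)$. Rescale so that $\nu(X_i)=1$, and index the matrices on the path by their levels.

Put $Z_\ell=G_\ell-X_i$. By the definition of a spike, $\mathbb E\nu(Z_t)\le q^{-3}$. By (1), the loss in the entire subtree up to level $t$ is at most $q(1+\nu(Z_t))$. Thus any event of probability $O(1/q)$ contributes $O(1)$ to the expectation. In particular, we may restrict attention to $\nu(Z_t)\le q^{-2}$. Then $\operatorname{tr}D_\ell\le2$ and $\|G_\ell-S_\ell\|\le2q$.

Let $f(X)=\operatorname{tr}\big(X(I+X)^{-1}\big)$. We have $f(H_\ell)=f(S_\ell)+f(D_\ell)\le r+2$ and $f(D_\ell)\ge\operatorname{tr}D_\ell/3$. Hence
$$\frac13\sum_{\ell\le t}\operatorname{tr}D_\ell\le r+2+\sum_{\ell<t}\big(f(H_{\ell+1})-f(S_\ell)\big).\tag{15}$$

Put $Y=Z_{\ell+1}-Z_\ell$, so that $H_{\ell+1}\preceq S_\ell+Y$. With $S'=I+S_\ell$, $G'=I+G_\ell$ and $F=G'-S'$, we have the identity
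$$S'^{-1}-(S'+Y)^{-1}=(I+S'^{-1}F)\big[G'^{-1}-(G'+Y)^{-1}\big]\big(I+F(S'+Y)^{-1}\big).$$
The middle factor is PSD, and the outer factors have norm at most $3q$. Define $\tilde Z_\ell=(I+X_i)^{-1/2}Z_\ell(I+X_i)^{-1/2}$. Taking traces, and then using $\|(I+X_i)^{-1}\|\le1$, gives
$$f(H_{\ell+1})-f(S_\ell)\le9q^2\big(f(G_{\ell+1})-f(G_\ell)\big)\le9q^2\big(f(\tilde Z_{\ell+1})-f(\tilde Z_\ell)\big).\tag{16}$$

Call step $\ell$ *exceptional* if, for some $j\le d$, the interval $[\lambda_j(\tilde Z_\ell),\lambda_j(\tilde Z_{\ell+1})]$ meets $[q^{-2},q^2]$. Over all other steps, each of the first $d$ eigenvalues increases $f(\tilde Z)$ by at most $2q^{-2}$ in total. The remaining eigenvalues contribute at most $\operatorname{tail}_d(\tilde Z_t)\le\nu(Z_t)\le q^{-2}$. By (16), these steps contribute $O(1)$ to (15). Each exceptional step contributes at most $r+2$.

It remains to count the exceptional steps. Let $g=\lceil6\log_2q\rceil$. If an index $j$ causes at least $g+2$ of them, then for some $\ell\le t-g$,
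$$\operatorname{tail}_{j-1}(\tilde Z_\ell)\ge q^{-2},\qquad\operatorname{tail}_{j-1}(\tilde Z_{\ell+g})\le(d+1)q^2.\tag{17}$$
The leaves forming $Z_{\ell+g}$ contain $k^g$ disjoint groups of $k^{\ell-1}-1$ leaves, the first of which forms $Z_\ell$. These groups are exchangeable given $Z_{\ell+g}$. Under the second inequality in (17), superadditivity allows at most $(d+1)q^4$ groups to satisfy the first.

So (17) has probability at most $(d+1)q^4k^{-g}=O(q^{-2})$. A union bound over $j$ and $\ell$ shows that, outside an event of probability $O(1/q)$, there are $O(\log q)$ exceptional steps. ∎

**Proof of Lemma 3.7.** On level $\ell$, put $x_i=N_\ell\,\nu(S_i)$ and $\bar x_i=\min(x_i,q^4)$. The $x_i$ have average at most $1$, and the value at a parent is at most the average over its children. Let $\pi_i$ be the fraction of nodes $j$ on the level with $2x_j<\bar x_i$, and let
$$J_\ell=\frac1{N_\ell}\sum_i\bar x_i\pi_i.$$

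We first show that $\sum_{\ell<q}\mathbb EJ_\ell=O(\log q)$. Define an increasing convex function by $\phi(0)=0$ and $\phi'(x)=\ln(1+q\min(x,q^4))$. On $(0,q^4)$, we have $\phi''(x)=1/(x+1/q)$. If $2x_j<\bar x_i$, integrating over $[\bar x_i/2,\bar x_i]$ gives
$$\phi(x_i)+\phi(x_j)-2\phi\Big(\frac{x_i+x_j}2\Big)\ge\frac{\bar x_i^2}{16(\bar x_i+1/q)}\ge\frac{\bar x_i-1/q}{16}.$$

Average the first two children of each parent, and then apply Jensen's inequality to all $k$ children. This shows that the level average of $\phi(x_i)$ drops in expectation by at least $(J_\ell-1/q)/(16k)$. That average is nonnegative and starts at no more than $\ln(1+q^5)$. The bound on $\sum\mathbb EJ_\ell$ follows.

Now consider windows with inputs on level $\ell$. If $i$ is a noisiest input of a window, the capped loss on each level of the window is at most $K\bar x_i/N_\ell$.

Node $i$ is a noisiest input of an uneven window with probability at most $K\pi_i$. For $x_i\le q^4$, this is a union bound. For $x_i>q^4$, Markov's inequality gives $\pi_i\ge1/2$, so the bound is trivial. These windows therefore contribute at most $LK^2\,\mathbb EJ_\ell$. Summing over $\ell$ proves the lemma. ∎

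**Proof of Lemma 3.8.** Let $\lambda=\lambda_d(P\Gamma P)$, and let $C_0$ be a large constant. If $\lambda\le C_0\nu(\Gamma)$, then $\operatorname{tail}_{d-1}(\Gamma)\le(C_0+1)\nu(\Gamma)$. The definition of $\rho_{d-1}$ gives the first term of the bound.

Assume from now on that $\lambda>C_0\nu(\Gamma)$. By (1), the loss in the window is at most $L\operatorname{tail}_r(\Gamma)$, so we may also assume $\operatorname{tail}_r(\Gamma)>0$.

We use a standard maximum-volume argument (cf. [7]). Suppose that $Y$ is a sum of $K$ PSD matrices of rank at most $r$, and that $\operatorname{tail}_j(Y)>0$. Then some set of at most $j+1$ summands has a sum $Y'$ with
$$\lambda_{j+1}(Y')\ge\frac{\operatorname{tail}_j(Y)}{(j+1)rK}.\tag{18}$$
To prove this, factor the summands into at most $rK$ columns in total. Let $\omega_j$ be the largest squared volume spanned by $j$ of these columns. Every column is within squared distance $\omega_{j+1}/\omega_j$ of the span of the best $j$ columns, so $\operatorname{tail}_j(Y)\le rK\omega_{j+1}/\omega_j$. By the cofactor formula, the inverse Gram matrix of the best $j+1$ columns has trace at most $(j+1)\omega_j/\omega_{j+1}$. This proves (18).

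Apply (18) to $P\Gamma P$ with $j=d-1$ and to $\Gamma$ with $j=r$. This selects at most $d+r+1$ inputs. Let $t$ be the least integer with $k^t\ge d+r+1$. With probability at least $K^{-(d+r+1)}$, all selected inputs are among the first $k^t$.

On this event, let $\Gamma'$ be the sum of the first $k^t$ inputs. Let $S'$ be the summary at their common ancestor $t$ levels higher, and put $F=\Gamma'-S'$. Since the window is even, $\nu(\Gamma')\le2k^t\nu(\Gamma)/K$. Hence
$$\lambda_d(P\Gamma'P)\ge\frac{C_0\,\nu(\Gamma')}{2drk^t},\qquad\mu:=\lambda_{r+1}(\Gamma')\ge\frac{\operatorname{tail}_r(\Gamma)}{(r+1)rK}.\tag{19}$$
Since $\Gamma'$ has rank at most $rk^t$, (1) gives $\operatorname{tr}F\le t\min(\nu(\Gamma'),\,rk^t\mu)$.

Choose a unit vector $y\in\ker S'$ in the span of $r+1$ leading eigenvectors of $\Gamma'$. Then
$$\mu\le y^\top\Gamma'y=y^\top Fy\le t\,\nu(\Gamma').$$
Consequently,
$$\sqrt{\lambda_d(P\Gamma'P)}\,\|Py\|\le\|\Gamma'^{1/2}y\|+\|\Gamma'^{1/2}Qy\|\le(\sqrt t+1)\sqrt{\nu(\Gamma')}.$$
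By (19), a large enough $C_0$ ensures $\|Py\|^2\le1/(4trk^t)$. It follows that
$$\mu\le y^\top Fy\le2\nu(F)+2\|Py\|^2\operatorname{tr}F\le2\nu(F)+\mu/2.$$

Thus $\nu(F)\ge\mu/4$. The expected noise discarded in the window is therefore $\Omega(K^{-(d+r+2)}\operatorname{tail}_r(\Gamma))$. Comparing this with the loss bound $L\operatorname{tail}_r(\Gamma)$ gives the second term. ∎

**Proof of Theorem 3.9.** We use induction on $d$, keeping $r$ fixed. Lemma 3.5 is the case $d=1$.

Let $d\ge2$. At most $L$ levels lie outside the windows, and by (1) they lose at most $L$ in total. Add the bounds of Lemmas 3.6 and 3.7, and sum Lemma 3.8 over the even windows using (3). This gives
$$\rho_d(q)=O\Big(\frac qL\,\rho_{d-1}(L+1)+LK^{d+r+2}\log q\Big).$$
Choose $L=\lfloor\log_kq/(2(d+r+2))\rfloor$. The second term is then $O(\sqrt q\log^2q)$. By induction, the first is $O(q/\log^{(d-2)}L)=O(q/\log^{(d-1)}q)$. ∎

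## 5 OTHER RELATED WORK

**Random inputs.** Arora, Cotter and Srebro [3] describe a distribution on orthogonal vectors for which sequential truncated PCA converges to a wrong direction with constant probability. Our hard instances use the same basic obstruction: a small orthogonal contribution is erased completely. The nested schedule of waves is what makes the error grow with the depth. Random partitioning is known to improve composable core-sets for submodular maximization [4, 11], which motivates asking the same question for Tree-SVD. We know of no earlier tight bound for shuffled hierarchical truncation on arbitrary matrices.

**Other merge rules.** Frequent Directions [6] shrinks the retained singular values. It achieves ratio $1+\epsilon$ with stored rank $O(d/\epsilon)$, for $0<\epsilon\le1$, on any merge tree. Linear sketches [5] also merge without accumulating error. Our lower bounds do not apply to these methods.

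## 6 CONCLUSION

For fixed branching factor and ranks, shuffling changes the worst-case expected squared error ratio of Tree-SVD to $\Theta(q/\log^{(d-1)}q)$. For $d\ge2$, the Frobenius factor in its guarantee therefore cannot be reduced below $q^{1/2-o(1)}$ by a sharper analysis, a uniformly random partition, or a fixed amount of oversampling. We have not determined the ratio when $d$ or $r$ grows with $q$, or when the input is restricted to PageRank proximity matrices.

## REFERENCES

[1] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, C. Musco, and D. Persson. 2025. Quasi-optimal hierarchically semi-separable matrix approximation. arXiv:2505.16937.

[2] Anonymous. 2022. Efficient Tree-SVD for Subset Node Embedding over Large Dynamic Graphs: Technical Report.

[3] R. Arora, A. Cotter, and N. Srebro. 2013. Stochastic Optimization of PCA with Capped MSG. In *NeurIPS*. arXiv:1307.1674.

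[4] R. Barbosa, A. Ene, H. Nguyen, and J. Ward. 2015. The Power of Randomization: Distributed Submodular Maximization on Massive Datasets. In *ICML*.

[5] K. L. Clarkson and D. P. Woodruff. 2017. Low-rank approximation and regression in input sparsity time. *JACM* 63, 6.

[6] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. 2016. Frequent Directions: Simple and Deterministic Matrix Sketching. *SICOMP* 45, 5.

[7] S. A. Goreinov and E. E. Tyrtyshnikov. 2001. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics* 280.

[8] W. Hackbusch. 2016. New estimates for the recursive low-rank truncation of block-structured matrices. *Numerische Mathematik* 132.

[9] C. Himpe, T. Leibner, and S. Rave. 2018. Hierarchical Approximate Proper Orthogonal Decomposition. *SISC* 40, 5. arXiv:1607.05210.

[10] M. A. Iwen and B. W. Ong. 2016. A distributed and incremental SVD algorithm for agglomerative data analysis on large networks. *SIMAX* 37, 4. arXiv:1601.07010.

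[11] V. Mirrokni and M. Zadimoghaddam. 2015. Randomized Composable Core-sets for Distributed Submodular Maximization. In *STOC*. arXiv:1506.06715.
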